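\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,a4wide}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}\!ar}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\lf}{\mathrm{le}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{A short proof of the limit theorem for variance change detection in renewal processes with a rate change point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in the rate of a point process can be mistaken for a change in the variance of its life times. The multiple filter test (MFT) of Albert, Messer, Schiemann, Roeper and Schneider therefore centers the life times with estimated means before comparing variances in adjacent windows. Their main theorem gives the Gaussian limit of the resulting filtered derivative process when the variance is constant and the rate changes at most once.

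We give a short proof of this theorem from the strong law of large numbers and the Donsker--Anscombe theorem. The estimated means are removed from cumulative sums before any window is formed, and a single bound does this for both the numerator and the denominator. The proof needs no case distinction for the windows, no auxiliary local means and no separate consistency lemmas. It also relaxes the accuracy required of the change point estimator from $\oP(1/n)$ to $\oP(n^{-1/2})$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Series of events such as neuronal spike trains may change both their rate and their regularity. Since a variance is measured around a mean, a test for the second kind of change has to account for the first. One can estimate the rate profile and plug it into the variance test, but one must then show that this does not disturb the null distribution.

For rate changes in renewal processes, moving window methods were studied by \citet{steinebach}, \citet{messer2014}, \citet{shark} and \citet{kirch}. For sequences of random variables, \citet{dette} test for a constant variance under a smoothly varying mean, and \citet{messer2019} monitors mean and variance jointly, centering within each window. The plug-in problem for renewal processes was treated by \citet{albert}. The purpose of this paper is to simplify the proof of their main result, Theorem 2.4 there and here.

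\paragraph{The multiple filter test and its limit theorem}
The test compares the empirical variances of the life times in the windows $(t-h,t]$ and $(t,t+h]$ through
\[
G_{h,t}=\frac{\hat\sigma^2_{\ri}-\hat\sigma^2_{\lf}}{\hat s_{h,t}},
\]
where $\hat s_{h,t}$ estimates the standard deviation of the difference. It rejects when the maximum of $|G_{h,t}|$ over $t$ and over finitely many $h$ is large. \citet{albert} show that, under constant variance and with time stretched by a factor $n\to\infty$, the process $G$ has a Gaussian limit. This limit is called $L$ for a constant rate and $\widetilde L$ for one rate change.

Theirs is the only proof we know. It settles the constant rate first. For a rate change, it distinguishes three positions of each window relative to the change point. It then passes from the true to the estimated means in three stages, through two families of local means that move with the window. The denominator is handled separately by three lemmas and a corollary, which draw on results of \citet{messer2014} and \citet{shark}, among others.

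\paragraph{A short proof -- outline}
We reverse the order and form the windows last. All ingredients of $G$ are built from increments of four cumulative sums. For known means, these sums obey the classical limit theorems (Step 1). Estimation shifts each centered life time $e_i$ by an error $d_i$, and the sequence $(d_i)$ is constant on each of three blocks. Two blocks may be long, but there the error is small. The third, between the true and the estimated change point, is short. This gives
\begin{equation}\label{key}
\sum_i d_i^2+\max_k\Big|\sum_{i\le k}d_ie_i\Big|=\oP(\sqrt n).
\end{equation}
The bound controls the numerator by expanding a square, and the denominator by the triangle inequality in $\ell^4$ (Step 2). Taking increments then yields $\widetilde L$ in one formula, valid for every position of the windows (Step 3).

The individual tools are standard. The use of a functional central limit theorem with continuous mapping follows \citet{messer2014} and \citet{albert}. Regimes are joined into one cumulative process in, e.g., \citet{kirch}. Comparing partial sums of powers of residuals with those of the true errors is the usual approach to CUSUM of squares statistics \citep{kulperger,berenguer}, and a pathwise bound on the effect of a fitted mean appears for a different moving sum problem in \citet{wu}. Our contribution is the reduction of the present theorem to (\ref{key}) and the short proof of that bound.

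Section \ref{sec_mft} states the model and the theorems, Section \ref{sec_disc} discusses them, and Appendix \ref{sec_proofs} contains the complete proofs.

\section{The MFT for variance homogeneity}\label{sec_mft}

We recall the model, define the statistic in Section \ref{sec_G}, and state its limits in Sections \ref{sec_const} and \ref{sec_change}.

\begin{definition}[Renewal process]
A point process on the positive line belongs to $\mathscr R$ if its life times $\xi_1,\xi_2,\ldots$ are i.i.d., a.s.\ positive and have a finite fourth moment. We write it as $\Phi(\mu,\sigma^2,\nu^2)$, where $\mu=\E[\xi_1]$, $\sigma^2=\V(\xi_1)$ and $\nu^2=\V((\xi_1-\mu)^2)$.
\end{definition}

\begin{definition}[At most one rate change, constant variance]\label{def_model}
Let $\Phi_j(\mu_j,\sigma^2,\nu_j^2)\in\mathscr R$, $j=1,2$, be independent, and let $0<c\le T$. For $n=1,2,\ldots$ put
\[
\Phi^{(n)}:=\Phi_1|_{[0,nc]}+\Phi_2|_{(nc,nT]}.
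\]
\end{definition}

The process $\Phi^{(n)}$ has events $S_1<S_2<\ldots$, life times $\xi_i=S_i-S_{i-1}$ with $S_0=0$, and $N_x$ events up to time $x$. We suppress the dependence on $n$. The life times and the counting process of $\Phi_j$ are $\xi_{j,i}$ and $N_{j,x}$.

\subsection{The filtered derivative process for variances}\label{sec_G}

An estimator $\hat c\in[0,T]$ of $c$ determines the segments
\[
I_1:=\{1,\ldots,N_{n\hat c}\}\quad\text{and}\quad I_2:=\{N_{n\hat c}+2,\ldots,N_{nT}\}.
\]
Let $\hat\mu_j$ be the average of $\xi_i$ over $I_j$. Empty averages are zero throughout. Put
\[
\hat V_i:=(\xi_i-\hat\mu^{(i)})^2,\qquad\text{where }\hat\mu^{(i)}:=\hat\mu_1\text{ for }i\le N_{n\hat c}\text{ and }\hat\mu^{(i)}:=\hat\mu_2\text{ otherwise.}
\]
For $h\in(0,T/2]$ and $t\in\tau_h:=[h,T-h]$, the two windows are $\lf:=(t-h,t]$ and $\ri:=(t,t+h]$. For a window $w=(a,b]$, let $\hat I_w$ be the set $\{N_{na}+2,\ldots,N_{nb}\}$, from which one may delete either or both of the indices $N_{nc}+1$ and $N_{n\hat c}+1$ of the life times that overlap a change point. The results hold for each of these conventions.

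Let $\hat\mu_w$, $\hat\sigma_w^2$ and $\hat\nu_w^2$ be the averages over $\hat I_w$ of $\xi_i$, $\hat V_i$ and $(\hat V_i-\hat\sigma_w^2)^2$, respectively. The filtered derivative process is
\begin{equation}\label{def_G}
G^{(n)}_{h,t}:=\frac{\hat\sigma^2_{\ri}-\hat\sigma^2_{\lf}}{\hat s_{h,t}},\qquad
\hat s_{h,t}^2:=\frac{\hat\nu_{\ri}^2\,\hat\mu_{\ri}+\hat\nu_{\lf}^2\,\hat\mu_{\lf}}{nh},
\end{equation}
with $G^{(n)}_{h,t}:=0$ if $\hat s_{h,t}=0$.

\subsection{Limit behavior under a constant rate}\label{sec_const}

Let $W$ be a standard Brownian motion, and let $\dto$ denote weak convergence in the Skorokhod topology.

\begin{theorem}\label{thm_a}
Let $\Phi(\mu,\sigma^2,\nu^2)\in\mathscr R$ with $\nu>0$ be observed on $[0,nT]$, and let every $\hat\mu^{(i)}$ be the average of all observed life times. Then, in $D[h,T-h]$ as $n\to\infty$,
\[
G^{(n)}\dto L,\qquad L_{h,t}:=\frac{W_{t+h}-2W_t+W_{t-h}}{\sqrt{2h}}.
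\]
\end{theorem}

The condition $\nu>0$ is implicit in \citet{albert}, whose proof divides by $\nu$. It cannot simply be dropped, since constant life times give $G^{(n)}=0$.

\subsection{Limit behavior with one rate change point}\label{sec_change}

Let $(\mu(u),\nu(u))$ equal $(\mu_1,\nu_1)$ for $u\le c$ and $(\mu_2,\nu_2)$ for $u>c$, and set
\[
A_t:=\int_0^t\frac{du}{\mu(u)},\qquad
K_t:=\int_0^t\frac{\nu(u)^2}{\mu(u)}\,du,\qquad
Y_t:=\int_0^t\frac{\nu(u)}{\sqrt{\mu(u)}}\,dW_u .
\]
For a function $y$ and a window $w=(a,b]$, write $y(w):=y_b-y_a$. Define
\begin{equation}\label{def_Psi}
s_{h,t}^2:=\frac{K(\ri)}{A(\ri)^2}+\frac{K(\lf)}{A(\lf)^2},\qquad
(\Psi_hy)_t:=\frac1{s_{h,t}}\left(\frac{y(\ri)}{A(\ri)}-\frac{y(\lf)}{A(\lf)}\right).
\end{equation}
We assume $s_{h,t}>0$ on $\tau_h$. This holds whenever $\nu_1,\nu_2>0$, and without it the limit process is undefined, here as well as in \citet{albert}.

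\begin{theorem}\label{thm_b}
Let $\Phi^{(n)}$ be as in Definition \ref{def_model}, and suppose that
\begin{equation}\label{assump}
|\hat c-c|=\oP(n^{-1/2}).
\end{equation}
Then, in $D[h,T-h]$ as $n\to\infty$,
\[
G^{(n)}\dto\widetilde L:=\Psi_hY .
\]
The convergence holds jointly for finitely many window sizes $h$.
\end{theorem}

This contains Theorem 2.4 of \citet{albert}, which assumes $|\hat c-c|=\oP(1/n)$. To see that the limits agree, put $\mu_w:=h/A(w)$. If $\mu(u)$ and $\nu(u)$ are constant on $(t-h,t+h]$, they cancel and $\widetilde L_{h,t}=L_{h,t}$. For $t\in[c-h,c]$ and for $t\in(c,c+h]$, respectively, $s_{h,t}\widetilde L_{h,t}$ equals
\begin{gather*}
\frac{\mu_{\ri}}{h}\left(\frac{\nu_2}{\sqrt{\mu_2}}(W_{t+h}-W_c)+\frac{\nu_1}{\sqrt{\mu_1}}(W_c-W_t)\right)-\frac{\sqrt{\mu_1}\,\nu_1}{h}(W_t-W_{t-h}),\\
\frac{\sqrt{\mu_2}\,\nu_2}{h}(W_{t+h}-W_t)-\frac{\mu_{\lf}}{h}\left(\frac{\nu_2}{\sqrt{\mu_2}}(W_t-W_c)+\frac{\nu_1}{\sqrt{\mu_1}}(W_c-W_{t-h})\right),
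\end{gather*}
and $s_{h,t}^2$ is the variance of the respective expression. These are their equations (13)--(15), with $s_{h,t}=s_t^{(1)}$.

\section{Summary and Discussion}\label{sec_disc}

Both limit theorems follow from one lemma on cumulative sums and the bound (\ref{key}). Neither involves a window, which is why window positions and local means do not appear in the proof. The constant rate is a special case and needs no argument of its own.

The proof allows $\oP(\sqrt n)$ life times to be assigned to the wrong side of the change point. The original argument uses instead that $N_{n\hat c}-N_{nc}\to0$ in probability. For lattice life times this can fail even if $|\hat c-c|=o(1/n)$. For example, let $\xi_{1,1}$ be uniform on $\{1,2,3\}$, $c=1$ and $\hat c=1-n^{-2}$. The two counts differ whenever an event occurs at time $n$, and the probability of this tends to $1/2$. The proof below covers such distributions.

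Condition (\ref{assump}) is also easier to meet in practice. For a change of fixed size, the usual localization rate is $\OP(1/n)$; see \citet[Theorem 4.2 and Remark 4.1]{kirch} for moving sum estimators. This rate implies (\ref{assump}), but not the original condition.

\appendix
\section{Proofs of Theorems}\label{sec_proofs}

We use the following textbook facts \citep[Sections 12--14]{billingsley}. Skorokhod convergence to a continuous function is uniform. Hence, for continuous limits, the continuous mapping theorem applies to measurable maps that are continuous in the supremum norm. Moreover, if $X^{(n)}\dto X$ on $[0,T]$ with $X$ continuous, and if $\delta_n=\oP(1)$, then
\begin{equation}\label{tight}
\sup_t|X^{(n)}_t|=\OP(1)\qquad\text{and}\qquad\sup_{|t-u|\le\delta_n}|X^{(n)}_t-X^{(n)}_u|=\oP(1).
\end{equation}
In particular, the largest jump of $X^{(n)}$ is $\oP(1)$.

The Donsker--Anscombe theorem is Donsker's theorem combined with a random change of time. Let $\eta_1,\eta_2,\ldots$ be i.i.d.\ with mean $0$ and variance $v^2<\infty$. Let $(M_x)_{x\ge0}$ be a counting process, possibly dependent on them, with $M_x/x\to\lambda\in(0,\infty)$ a.s. The theorem states that
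\begin{equation}\label{donsker}
\Big(n^{-1/2}\sum_{i\le M_{nt}}\eta_i\Big)_{t\in[0,T]}\dto v\sqrt\lambda\,W .
\end{equation}

Indices of life times of $\Phi^{(n)}$ range over $1,\ldots,N_{nT}$. A \emph{block} is a possibly empty set of consecutive indices.

\subsection{Proof of Theorem \ref{thm_a}}

Apply Theorem \ref{thm_b} with $\Phi_1=\Phi$, an independent copy $\Phi_2$, and $\hat c=c=T$. Every $\hat\mu^{(i)}$ is then the global average. The functions $\mu(u)$ and $\nu(u)$ are constant, so $\widetilde L=L$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm_b}}

Let $\mu^{(i)}:=\mu_1$ for $i\le N_{nc}$ and $\mu^{(i)}:=\mu_2$ otherwise, and put
\[
e_i:=\xi_i-\mu^{(i)},\qquad d_i:=\hat\mu^{(i)}-\mu^{(i)},\qquad V_i:=e_i^2 .
\]
Thus $\hat V_i=(e_i-d_i)^2$.

\medskip
\noindent\underline{Step 1: cumulative sums with known means}

\smallskip\noindent
As processes on $[0,T]$,
\begin{equation}\label{Z}
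Z_t^{(n)}:=\sum_{i\le N_{nt}}\left(\frac{V_i-\sigma^2}{\sqrt n},\ \frac1n,\ \frac{\xi_i}{n},\ \frac{V_i^2-\sigma^4}{n}\right)\dto(Y_t,\,A_t,\,t,\,K_t).
\end{equation}
For the first coordinate, use Lemma \ref{lem}(c) below with $f_j(x)=(x-\mu_j)^2-\sigma^2$. For the others, use Lemma \ref{lem}(b) with $f_j(x)=1$, $x$ and $(x-\mu_j)^4-\sigma^4$. The convergence is joint because the last three limits are deterministic and continuous.

\medskip
\noindent\underline{Step 2: replacement of the means by their estimators}

\smallskip\noindent
We first prove (\ref{key}). Let $c_-:=\min(c,\hat c)$ and $c_+:=\max(c,\hat c)$. The misclassified indices form the block $B:=\{i:N_{nc_-}<i\le N_{nc_+}\}$. By Lemma \ref{lem}(c), the process $n^{-1/2}\sum_{i\le N_{nt}}e_i$ has a continuous weak limit. So (\ref{tight}) with $\delta_n=|\hat c-c|$ gives, with $J$ ranging over blocks,
\begin{equation}\label{blocks}
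\max_J\Big|\sum_{i\in J}e_i\Big|=\OP(\sqrt n),\qquad
\max_{J\subset B}\Big|\sum_{i\in J}e_i\Big|=\oP(\sqrt n).
\end{equation}
All life times in $B$ except the first lie within $[nc_-,nc_+]$. By (\ref{assump}), Lemma \ref{lem}(a) and (\ref{blocks}), the block $B$ is therefore short:
\[
\min(\mu_1,\mu_2)\,|B|\le\sum_{i\in B}(\xi_i-e_i)\le n|\hat c-c|+\max_i\xi_i+\Big|\sum_{i\in B}e_i\Big|=\oP(\sqrt n).
\]
Since $\mu^{(i)}=\mu_j$ on $I_j\setminus B$, it follows that
\[
|I_j|\,|\hat\mu_j-\mu_j|\le\Big|\sum_{i\in I_j}e_i\Big|+|\mu_1-\mu_2|\,|B|=\OP(\sqrt n).
\]
By Step 1, $|I_1|/n\to A_c>0$ and $|I_2|/n\to A_T-A_c$ in probability. Hence $\hat\mu_1-\mu_1=\OP(n^{-1/2})$, and also $\hat\mu_2-\mu_2=\OP(n^{-1/2})$ if $c<T$.\footnote{The appendix of \citet{albert} uses the divisor $N_{n\hat c}-1$ in $\hat\mu_1$. This changes $\hat\mu_1$ by $\OP(1/n)$, so the bound and the rest of the proof are unaffected.}

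If $c=T$, no index exceeds $N_{nc_+}$, and we only need $\hat\mu_2=\OP(1)$. In this case $\hat\mu_2$ is an average over a final block of life times of $\Phi_1$. Reversing the order of the first $k$ life times preserves their joint law and the event $\{N_{nT}=k\}$. So the largest such average is stochastically bounded by $\sup_m m^{-1}\sum_{i\le m}\xi_{1,i}$, which is a.s.\ finite by the strong law.

Thus $d_i$ is a constant of order $\OP(n^{-1/2})$ on each of the blocks $\{i\le N_{nc_-}\}$ and $\{i>N_{nc_+}\}$. On $B$ it is the constant $\hat\mu_1-\mu_2$ or $\hat\mu_2-\mu_1$, of order $\OP(1)$. Summing block by block and using (\ref{blocks}), we get
\begin{align*}
\sum_id_i^2&=\OP(1/n)\,N_{nT}+\OP(1)\,|B|=\oP(\sqrt n),\\
\max_k\Big|\sum_{i\le k}d_ie_i\Big|&=\OP(n^{-1/2})\,\OP(\sqrt n)+\OP(1)\,\oP(\sqrt n)=\oP(\sqrt n).
\end{align*}
This is (\ref{key}).

Now define $\hat Z^{(n)}$ like $Z^{(n)}$, with $\hat V_i$ in place of $V_i$. Since $\hat V_i-V_i=d_i^2-2d_ie_i$, the first coordinates differ uniformly by $\oP(1)$. For the last coordinates, the triangle inequality in $\ell^4$ gives, for all $k$,
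\[
\bigg|\Big(\frac1n\sum_{i\le k}\hat V_i^2\Big)^{1/4}-\Big(\frac1n\sum_{i\le k}V_i^2\Big)^{1/4}\bigg|
\le\Big(\frac1n\sum_id_i^4\Big)^{1/4}\le\Big(\frac1{\sqrt n}\sum_id_i^2\Big)^{1/2}=\oP(1).
\]
As $n^{-1}\sum_iV_i^2=\OP(1)$ by Step 1, the last coordinates also differ uniformly by $\oP(1)$. Hence (\ref{Z}) holds for $\hat Z^{(n)}$.

\medskip
\noindent\underline{Step 3: passage to the windows}

\smallskip\noindent
Let $\hat Y^{(n)}$ be the first coordinate of $\hat Z^{(n)}$, and let $w=(a,b]$ be either window. All error terms in this step are uniform in $t\in\tau_h$. The summands of $\hat Z^{(n)}$ are its jumps, so the largest is $\oP(1)$. The set $\hat I_w$ omits at most three of the indices $N_{na}<i\le N_{nb}$. Therefore the sum over $\hat I_w$ of these summands is
\[
\big(\hat Y^{(n)}(w),\,A(w),\,h,\,K(w)\big)+\oP(1).
\]
Divide by its second coordinate, $|\hat I_w|/n$. Since $A(w)\ge h/\max(\mu_1,\mu_2)$ and $\sup|\hat Y^{(n)}|=\OP(1)$, we obtain
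\[
\Big(\sqrt n\,(\hat\sigma_w^2-\sigma^2),\ \ \hat\mu_w,\ \ \hat\nu_w^2+\hat\sigma_w^4-\sigma^4\Big)
=\frac{\big(\hat Y^{(n)}(w),\ h,\ K(w)\big)}{A(w)}+\oP(1).
\]
The first component shows that $\hat\sigma_w^4-\sigma^4=\oP(1)$. The other two then give $n\hat s_{h,t}^2=s_{h,t}^2+\oP(1)$. Since $s_{h,t}$ is continuous and positive on $\tau_h$, comparing (\ref{def_G}) with (\ref{def_Psi}) yields
\[
G^{(n)}=\Psi_h\hat Y^{(n)}+\oP(1).
\]
The map $\Psi_h$ is continuous in the supremum norm and $\hat Y^{(n)}\dto Y$, so $G^{(n)}\dto\Psi_hY$. The process $\hat Y^{(n)}$ does not depend on $h$, so the convergence is joint for finitely many $h$. \hfill$\Box$

\subsubsection{Technical Lemma}

The lemma carries the strong law and (\ref{donsker}) over from $\Phi_1$ and $\Phi_2$ to $\Phi^{(n)}$.

\begin{lemma}\label{lem}
Let $f_1,f_2$ be polynomials of degree at most four, and let $m_j:=\E[f_j(\xi_{j,1})]$. Put $F^{(n)}_t:=\sum_{i\le N_{nt}}f^{(i)}(\xi_i)$, where $f^{(i)}:=f_1$ for $i\le N_{nc}$ and $f^{(i)}:=f_2$ otherwise. Then, as $n\to\infty$:
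\begin{itemize}
\item[(a)] $\max_i\xi_i=o(n^{1/4})$ a.s.
\item[(b)] $F^{(n)}_t/n\to\int_0^tm(u)\,\mu(u)^{-1}\,du$ uniformly on $[0,T]$ a.s.
\item[(c)] If both degrees are at most two and $m_1=m_2=0$, then, with $v_j:=\V(f_j(\xi_{j,1}))^{1/2}$,
\[
\big(F^{(n)}_t/\sqrt n\big)_{t\in[0,T]}\dto\Big(\int_0^tv(u)\,\mu(u)^{-1/2}\,dW_u\Big)_{t\in[0,T]} .
\]
\end{itemize}
Here the step functions $m(u)$ and $v(u)$ are defined in the same way as $\mu(u)$.
\end{lemma}

\noindent\textit{Proof:} Let $R_j(x):=\sum_{i\le N_{j,x}}f_j(\xi_{j,i})$. The strong law of large numbers gives, a.s.,
\[
N_{j,x}/x\to1/\mu_j,\qquad R_j(x)/x\to m_j/\mu_j,\qquad\xi_{j,k}^4/k\to0 .
\]
By the first and third limits, $\max\{\xi_{j,k}:k\le N_{j,nT}+1\}=o(n^{1/4})$. Each event of $\Phi^{(n)}$ ends the same life time as in the process $\Phi_j$ it comes from, except for the first event after $nc$, if there is one. The life time ending there is at most $\xi_{1,N_{1,nc}+1}+\xi_{2,N_{2,nc}+1}$. This proves (a). It also shows that
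\begin{equation}\label{glue}
F^{(n)}_t=R_1(n(t\wedge c))+R_2(n(t\vee c))-R_2(nc)+r^{(n)}_t,
\end{equation}
where $r^{(n)}_t$ is zero or $f_2(\xi_{N_{nc}+1})-f_2(\xi_{2,N_{2,nc}+1})$. Almost surely and uniformly in $t$, this remainder is $o(n)$, and it is $o(\sqrt n)$ under the assumptions of (c).

The function $R_j(x)-xm_j/\mu_j$ is locally bounded and $o(x)$, so it is $o(n)$ uniformly on $[0,nT]$. With (\ref{glue}), this proves (b).

For (c), independence and (\ref{donsker}) show that the processes $(R_j(nt)/\sqrt n)_t$, $j=1,2$, converge jointly to $v_j\mu_j^{-1/2}W_j$, where $W_1$ and $W_2$ are independent standard Brownian motions. Inserting this into (\ref{glue}) gives (c) with the standard Brownian motion $W_t:=W_{1,t\wedge c}+W_{2,t\vee c}-W_{2,c}$. \hfill$\Box$

\end{document}
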